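# Sharp Limits on the Guaranteed Gain from Affluent/Non-Affluent Sub-Stratification in Sequential Estimation of the Gini Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Shivam, Chattopadhyay and Hazra (2026) divide each sampled cluster into affluent and non-affluent households. In their simulations, this reduces the number of clusters needed for a bounded-width confidence interval for the Gini index by about 6%. We determine how much such a division can be guaranteed to save as the width tends to zero. We assume that the clusters are large and share a continuous income distribution with finite variance, and that affluence is defined by one income cutoff. With equally many interviews in the two sub-strata, no saving can be guaranteed, even at the best cutoff. When the allocation is optimized too, the saving is always at least 7.63…%. This constant is sharp, and it is approached as the Gini index tends to zero. We also characterize the sharp constant at every fixed value of the index, with a closed form for values of at least 2/3. A two-stage procedure attains the optimal saving without knowing the distribution. No sequential procedure with one cutoff, even a data-dependent one, does better in the local asymptotic minimax sense.

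## 1. Introduction

Economic inequality is usually measured through household surveys, and the Gini index is its most common summary. If income has distribution function $F$, quantile function $Q$ and mean $\mu$, the index is

$$G(F)=\frac1\mu\int_0^1(2u-1)Q(u)\,du=1-\frac1\mu\int_0^\infty\{1-F(x)\}^2dx. \tag{1.1}$$

The cost of a survey depends on the number of clusters visited. Darku et al. (2020) chose this number sequentially to obtain a confidence interval of prescribed width. Shivam et al. (2026) added sub-stratification, interviewing $k$ affluent and $k$ non-affluent households in each cluster. They established first-order efficiency and asymptotic consistency relative to that design. Their evidence that the design itself saves clusters comes from simulations under gamma, Pareto and lognormal incomes.

For a given distribution, the best allocation is due to Neyman (1934), and equations for the best boundaries are due to Dalenius (1950). For approximations with many strata, see Dalenius and Hodges (1959) and Cochran (1977). Amorim et al. (2021) and Wang et al. (2026) stratify on influence functions, and the latter show that their scheme never increases the asymptotic variance. Klaassen and Lenstra (2008) bound the harm that stratification can do in finite dichotomous populations. Basak et al. (2022) bound the stratified variance for bounded monotone integrands. To our knowledge, no earlier result guarantees that two income classes reduce the variance of the Gini estimator by a fixed positive proportion.

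### 1.1 Contribution of this article

We find the best such guarantee for large clusters with a common income distribution. The difficulty is that the influence function of the Gini index first decreases and then increases with income, so that one cutoff cannot set both tails apart from the middle.

We show that equal allocation guarantees nothing, whereas optimal allocation guarantees exactly 7.63…%. We also solve the problem at each fixed value of the index. At $G=0.3$, for instance, there are smooth bounded income distributions for which no cutoff and no allocation saves more than 9.31%. Finally, we show that these limits apply to adaptive sequential procedures with arbitrary estimators, provided that they use one cutoff and retain their coverage under local alternatives.

Section 2 gives the design, notation and assumptions, and Section 3 the procedures. The theorems are stated in Section 4 and discussed in Section 5. Section 6 concludes, and the Appendix contains all proofs.

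## 2. Survey design and optimal number of clusters

**Assumptions:**

AN1. The income distribution $F$ belongs to the class $\mathcal F$ of continuous distributions on $[0,\infty)$ with finite variance.

AN2. There is one stratum, and every cluster has income distribution $F$. Clusters are large, in the sense that listing gives the shares of the sub-strata exactly and interviews give independent draws.

AN3. A household is affluent when its income exceeds a cutoff. Each cluster provides $2k$ interviews. Their division between the sub-strata may vary across clusters, so any average allocation is available.

Assumption AN2 removes the variation between clusters, which sub-stratification cannot reduce.

**Notations:**

N1. Up to an additive constant, the influence function of $G$ is (see Binder and Kovačević, 1995)

$$\psi(x)=\frac1\mu\int_0^x\{2F(y)-1-G(F)\}\,dy. \tag{2.1}$$

Put $h_F=\psi\circ Q$. For $g\in[0,1)$, let $u_0=(1+g)/2$. Let $\mathcal V_g$ be the set of nonconstant $h\in L^2(0,1)$ that are nonincreasing on $(0,u_0)$ and nondecreasing on $(u_0,1)$. Then $h_F\in\mathcal V_{G(F)}$, and it is strictly monotone on both pieces.

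N2. For nonconstant $h\in L^2(0,1)$, put

$$c(u,v)=\Big\{(v-u)\int_u^v h^2-\Big(\int_u^v h\Big)^2\Big\}^{1/2},\qquad \sigma=c(0,1),$$

$$\rho(h)=\min_{0\le u\le1}\frac{\{c(0,u)+c(u,1)\}^2}{\sigma^2},\qquad \rho^{\rm eq}(h)=\min_{0\le u\le1}\frac{2\{c(0,u)^2+c(u,1)^2\}}{\sigma^2}.$$

Each $c(u,v)$ is a seminorm in $h$ bounded by $\|h\|_2$. Both ratios are therefore continuous in $L^2$, and they are invariant under affine changes of $h$. Write $\rho(F)=\rho(h_F)$, $\rho^{\rm eq}(F)=\rho^{\rm eq}(h_F)$ and

$$\lambda(g)=\sup\{\rho(F):F\in\mathcal F,\ G(F)=g\}.$$

To interpret these ratios, place the cutoff at $Q(u)$, and let $c_1=c(0,u)$ and $c_2=c(u,1)$ for $h=h_F$. Then $c_j$ is the share of sub-stratum $j$ times the standard deviation of $\psi$ within it. With $k_1+k_2=2k$ interviews per cluster, the weighted plug-in estimator has asymptotic variance

$$\xi^2=c_1^2/k_1+c_2^2/k_2.$$

The optimal number of clusters for width $\omega$ and level $1-\alpha$ is $C=4z_{\alpha/2}^2\xi^2/\omega^2$. Without sub-stratification it is

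$$C_0=\frac{4z_{\alpha/2}^2\sigma^2}{2k\omega^2}.$$

Thus the least $C$ under the allocation $k_1=k_2$ of Shivam et al. is $\rho^{\rm eq}(F)C_0$. The least $C$ over all cutoffs and allocations is $\rho(F)C_0$. The saving guaranteed at Gini index $g$ is $1-\lambda(g)$.

The remaining notation describes the answer.

N3. For $b\in(0,1)$, let $a=\sqrt{1-b^2}$. On $[-1,1]$, define

$$R(t)=\begin{cases}b\sqrt{1-t^2/a^2},&|t|\le a^2,\\ 1-|t|,&|t|\ge a^2,\end{cases}\qquad p(t)=\max\{-1,\min(1,t/a^2)\},$$

$$\theta(t)=b^{-1}\arccos\{-p(t)\},\qquad \chi(t)=\arccos R'(t),\qquad \Theta=\theta-\chi.$$

The function $R$ is even, concave and continuously differentiable, and $RR'=t-p$.

N4. Suppose that $|x|<1$ and $y^2\le b^2(1-x^2)$. Let $t_1$ be the smallest root in $[-1,1]$ of

$$q_{x,y}(t)=(t-x)^2+y^2-R(t)^2.$$

It exists by Lemma 2. It equals $a^2x-a\sqrt{b^2(1-x^2)-y^2}$ whenever that number is at least $-a^2$. Let $\beta\in[0,2\pi)$ be the argument of $t_1-x+iy$. We call $(x,y)$ *$b$-attainable* if $\beta\ge\Theta(t_1)$.

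## 3. Sequential Procedures

### 3.1 General procedures with one cutoff

A procedure may begin with unstratified interviews. At a data-dependent time it names one cutoff and learns the two shares exactly. It then draws each further interview from either sub-stratum, or from the whole population. Finally it stops and reports an interval of length at most $\omega$. Every choice may be randomized and may depend on the past. If it makes $\nu$ interviews, it uses $N=\lceil\nu/(2k)\rceil$ clusters.

For bounded $r$ with $\int r\,dF=0$, define $F_{\omega,r}$ by $dF_{\omega,r}=(1+\omega r)\,dF$. A family of procedures indexed by $\omega$ is *locally consistent at $F$* if, for every such $r$,

$$\liminf_{\omega\to0}P_{F_{\omega,r}}\{\text{the interval contains }G(F_{\omega,r})\}\ge1-\alpha.$$

Its *local cost* is

$$\sup_r\ \limsup_{\omega\to0}\ E_{F_{\omega,r}}(N)/C_0,$$

where $C_0$ is evaluated at $F$. Local alternatives are needed to exclude procedures that simply guess $G(F)$.

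### 3.2 Two-stage procedure

Take $m=\lceil1/\omega\rceil$ unstratified interviews. Use their empirical distribution in (2.1), and compute the empirical versions $\hat c_1,\hat c_2$ for each cutoff. Choose a cutoff that minimizes $\hat c_1+\hat c_2$. Then take

$$n_j=1+\big\lfloor4z_{\alpha/2}^2\,\omega^{-2}\,\hat c_j(\hat c_1+\hat c_2)\big\rfloor$$

new interviews in sub-stratum $j=1,2$, omitting a sub-stratum of share zero. Let $\hat F$ be the mixture of the two new empirical distributions, weighted by the shares. Report $G(\hat F)\pm\omega/2$.

## 4. Results

Theorem 1 gives the universal guarantee, and Theorem 2 the guarantee at a fixed Gini index. Theorem 3 carries both over to sequential procedures. For $0<b\le1/\sqrt2$, put

$$T(b)=\frac1b\arccos\frac{b}{\sqrt{1-b^2}}-\arccos\frac{b^2}{1-b^2}.$$

**Theorem 1.** *(i) The equation $T(b)=\pi$ has a unique root $b_*=0.27630\ldots$, and*

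$$\sup_{F\in\mathcal F}\rho(F)=\lim_{g\downarrow0}\lambda(g)=1-b_*^2=0.92365\ldots.$$

*(ii) For every $g\in(0,1)$, we have $\sup\{\rho^{\rm eq}(F):F\in\mathcal F,\ G(F)=g\}=1$.*

**Theorem 2.** *For every $g\in(0,1)$,*

$$\lambda(g)=\sup\big\{1-b^2:\ (g,y)\text{ and }(-g,-y)\text{ are both $b$-attainable for some }y\big\}. \tag{4.1}$$

*Moreover,*

$$\lambda(g)\le1-\Big(\frac14+\frac{\arcsin g}{2\pi}\Big)^2, \tag{4.2}$$

*with equality whenever $g\ge2/3$.*

The suprema in both theorems are unchanged if $F$ must be supported on a compact subinterval of $(0,\infty)$ and have a smooth positive density there. This follows from Lemma 1. Requiring finite higher moments therefore does not improve the guarantees.

**Theorem 3.** *Suppose that AN1–AN3 hold.*

*(i) Every procedure of Section 3.1 that is locally consistent at $F$ has local cost at least $\rho(F)$.*

*(ii) For the two-stage procedure, under $F_{\omega,r}$ with any fixed $r$ as above, the coverage tends to $1-\alpha$ and $N/C_0\to\rho(F)$ in $L^1$ as $\omega\to0$. In particular, it attains the bound in (i).*

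The three proofs are in the Appendix.

## 5. Discussion on the Guaranteed Sub-Stratum Effect

The four Indian states analysed by Shivam et al. have estimated Gini indices between 0.26 and 0.30. To illustrate Theorem 2, take $g=0.3$, $b=0.305$ and $y=-0.2$. Direct substitution in N3 and N4 gives the following values.

| $(x,y)$ | $t_1$ | $\beta$ | $\Theta(t_1)$ |
|---|---|---|---|
| $(0.3,-0.2)$ | 0.0708 | 3.859 | 3.812 |
| $(-0.3,0.2)$ | −0.4733 | 2.285 | 1.964 |

Both points are attainable. Together with (4.2), this gives

$$0.9069<\lambda(0.3)<0.9110.$$

Thus about 9% can always be saved at this level of inequality, and on some populations no more can be saved. The guarantee is about 13.4% at $g=2/3$ and tends to 25% as $g\to1$. For estimating mean income, whose influence function is monotone, it is exactly 25% (see the remark at the end of the Appendix).

A noisy assessment of affluence cannot lower the optimized variance, provided that the probability of being labelled affluent is nondecreasing in income. Such a labelling is a mixture of cutoff rules. Each $c_j$ is the square root of the determinant of a $2\times2$ moment matrix, and this is a concave function of the matrix. Hence $c_1+c_2$ is at least its minimum over cutoffs.

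## 6. Concluding Remarks

Under AN1–AN3, the affluent/non-affluent design has a distribution-free advantage once both the cutoff and the allocation are optimized, and we have found its exact size. The saving on a particular population can be much larger.

The populations in our lower bounds are admissible in any large-cluster model that allows identically distributed clusters. The positive guarantee does not extend to the total number of clusters when variation between clusters dominates. Small clusters, more than two sub-strata, and cutoffs that change repeatedly are outside the scope of these theorems.

## 7. Appendix

We represent an influence function by a closed plane curve and study it through its support function, a standard device in convex geometry. The extremal curves contain arcs of null curves on an ellipsoid in Minkowski space, which Genin et al. (2007) studied for other purposes. Lemma 3 is a sliding argument of maximum-principle type. Theorem 3(i) adapts the Bayes method used for a normal mean by Stein and Wald (1947) and Wolfowitz (1950).

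**Lemma 1.** *Let $g\in(0,1)$. Every $h\in\mathcal V_g$ is an $L^2$ limit of positive affine transforms of functions $h_F$ with $G(F)=g$. Each $F$ can be chosen to be supported on a compact subinterval of $(0,\infty)$, with a smooth positive density there. Consequently $\lambda(g)=\sup_{\mathcal V_g}\rho$.*

**Proof.** By truncation and smoothing, we may assume that $h$ is smooth on $[0,1]$ and constant near $u_0$. Then

$$Q_1(u)=\int_0^u\frac{h'(v)}{2(v-u_0)}\,dv$$

is smooth, nonnegative and nondecreasing. Let $J_\eta$ be a smooth nondecreasing function that rises from 0 to 1 on $[u_0-\eta,u_0+\eta]$. Consider

$$Q(u)=\gamma+Q_1(u)+\eta u+\Lambda J_\eta(u).$$

By (1.1), this quantile function has Gini index $g$ exactly when $\ell(Q):=\int_0^1(u-u_0)Q(u)\,du=0$.

As $\eta\to0$, we have $\ell(J_\eta)\to(1-u_0)^2/2>0$. Fix $\Lambda>0$ so large that $\ell(Q-\gamma)>0$ for all small $\eta$. Since $\ell(1)=-g/2<0$, some $\gamma=\gamma(\eta)>0$ gives $\ell(Q)=0$. For the resulting $F$, equation (2.1) yields

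$$\mu h_F'=2(u-u_0)Q'=h'+2(u-u_0)(\eta+\Lambda J_\eta').$$

Hence $\mu h_F=h+\text{constant}+O(\eta)$ uniformly. ∎

**Lemma 2.** *Fix $b\in(0,1)$.*

*(i) If $0\le r\le1-|t|$, then*

$$\sqrt{(1+t)^2-r^2}+\sqrt{(1-t)^2-r^2}\ge2a\iff r\le R(t).$$

*If the sum exceeds $2a$ and both of its terms are positive, then $r<R(t)$.*

*(ii) For $|x|\le1$ and any $y$, the function $q_{x,y}$ is convex, with minimum $y^2-b^2(1-x^2)$ at $t=a^2x$. If $|x|<1$, it is strictly decreasing on $[-1,a^2x]$.*

*(iii) In N4, we have $-1<t_1\le a^2x$ and $\chi(t_1)\le\beta\le2\pi-\chi(t_1)$.*

*(iv) For $t\in[-1,1]$, we have $\int_{-1}^te^{i\theta}=R(t)e^{i\Theta(t)}$.*

**Proof.** (i) The sum is strictly decreasing in $r$. At $r=1-|t|$ it equals $2\sqrt{|t|}$, which settles the case $|t|\ge a^2$. If $|t|\le a^2$, then $(1\pm t)^2-R(t)^2=(a\pm t/a)^2$, so the sum equals $2a$ at $r=R(t)$.

(ii) We have $q_{x,y}'(t)=2\{p(t)-x\}$. Substituting $t=a^2x$ gives the minimum.

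(iii) Since $q_{x,y}(-1)>0\ge q_{x,y}(a^2x)$, the root lies in $(-1,a^2x]$. There $q_{x,y}'\le0$, so $t_1-x\le R(t_1)R'(t_1)$. Dividing by $R(t_1)=|t_1-x+iy|$ gives $\cos\beta\le\cos\chi(t_1)$.

(iv) The claim is immediate for $t\le-a^2$. For $|t|\le a^2$, we have $t=-a^2\cos b\theta$ and

$$Re^{i\Theta}=(b^2\cos b\theta-ib\sin b\theta)e^{i\theta}.$$

The derivative of this expression in $\theta$ is $a^2b\sin(b\theta)e^{i\theta}=e^{i\theta}\,dt/d\theta$. For $t\ge a^2$, we have $Re^{i\Theta}=(t-1)e^{i\pi/b}$, whose derivative in $t$ is again $e^{i\theta}$. ∎

Call $f\in C^2[0,2\pi]$ *admissible* if

$$|f+f''|\le1\quad\text{and}\quad\sqrt{f'^2+f''^2}\le R(f+f''). \tag{A.1}$$

Since $R$ is even and concave, the admissible functions form a convex set that is closed under $f\mapsto-f$. This set contains the constant $-1$.

With $t=f+f''$, condition (A.1) gives $|f|\le|t|+R(t)\le1$ and $q_{f,f'}(t)\le0$. By Lemma 2(ii),

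$$f'^2\le b^2(1-f^2), \tag{A.2}$$

and this is strict wherever the second inequality of (A.1) is strict. In particular, $\arccos(-f)$ is $b$-Lipschitz. Hence

$$f(0)=-1\ \Longrightarrow\ f(s)\le-\cos bs\quad\text{for }0\le s\le\min(2\pi,\pi/b). \tag{A.3}$$

**Lemma 3.** *Let $f$ be admissible with $f(0)=-1$, and suppose that the second inequality of (A.1) is strict at $2\pi$. Then $(x,y)=(f(2\pi),-f'(2\pi))$ is $b$-attainable.*

**Proof.** By the strict form of (A.2), N4 applies to $(x,y)$. Write $R_1,\theta_1,\chi_1$ for the values of $R,\theta,\chi$ at $t_1$. Suppose that $\beta<\theta_1-\chi_1$, and put $s_1=\beta+\chi_1$. Then $0\le s_1<\theta_1$, so $t_1>-a^2$. By Lemma 2(iii), we also have $s_1\le2\pi$ and $t_1<a^2$. In particular, $b\theta_1<\pi$.

On $[s_1,2\pi]$, define the comparison function

$$v(s)=t_1-R_1\cos(s-\beta).$$

It satisfies

$$v+v''=t_1,\qquad v'^2+v''^2=R_1^2,\qquad v(2\pi)=f(2\pi),\qquad v'(2\pi)=f'(2\pi).$$

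On this interval $s-\beta\in[\chi_1,2\pi-\chi_1]$. Therefore

$$1>t_1+R_1\ge v(s)\ge v(s_1)=t_1/a^2=-\cos b\theta_1>-1. \tag{A.4}$$

By (A.3), $f(s_1)\le-\cos bs_1<v(s_1)$. In particular, $s_1<2\pi$.

Let $\Lambda\ge1$ be the maximum of $(1+f)/(1+v)$ on $[s_1,2\pi]$. If $\Lambda=1$, take $s=2\pi$. Otherwise let $s$ be a maximizer, which must be an interior point. The function

$$\tilde f=-1+(1+f)/\Lambda$$

is admissible by convexity. It lies below $v$ on $[s_1,2\pi]$ and has the same value and derivative as $v$ at $s$. Hence $\tilde f''(s)\le v''(s)$, that is,

$$\tilde t:=\tilde f(s)+\tilde f''(s)\le t_1.$$

Let $q=q_{v(s),v'(s)}$. Then $q(t_1)=0$, and admissibility gives $q(\tilde t)\le0$. By (A.4), $t_1\le a^2v(s)$, so $q$ is strictly decreasing on $[-1,t_1]$. It follows that $\tilde t=t_1$. At the point $s$ we therefore have

$$t:=f+f''=t_1+(\Lambda-1)(1+t_1),\qquad\sqrt{f'^2+f''^2}=\Lambda R_1.$$

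If $\Lambda=1$, this contradicts strictness at $2\pi$. If $\Lambda>1$, concavity gives

$$R(t)\le R_1+(\Lambda-1)(1+t_1)R'(t_1)<\Lambda R_1,$$

because $R_1^2-(1+t_1)R_1R'(t_1)=b^2(1+t_1/a^2)>0$. This contradicts (A.1). ∎

The next two lemmas use the identity

$$4c(u,v)^2=\Big\{\int_u^v(1+h^2)\Big\}^2-\Big|\int_u^v(h+i)^2\Big|^2, \tag{A.5}$$

which follows by expanding the right side. Note also that $(h+i)^2=(1+h^2)e^{i\vartheta}$ when $h=\cot(\vartheta/2)$ with $0<\vartheta<2\pi$.

**Lemma 4.** *Let $g\in[0,1)$, and suppose that $\rho(h)>1-b^2$ for some $h\in\mathcal V_g$. Then:*

*(i) $(g,y)$ and $(-g,-y)$ are both $b$-attainable for some $y$;*

*(ii) $(0,0)$ is $b$-attainable;*

*(iii) $2\pi b\ge\arccos(-g)$.*

**Proof.** By continuity and affine invariance of $\rho$, we may assume that $h$ is continuous and piecewise linear on $[0,1]$, with nonzero slopes, and that $\int h=0$ and $\int h^2=1$. Put

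$$t(u)=-1+\int_0^u(1+h^2),\qquad w(u)=\int_0^u(h+i)^2.$$

Then $t(1)=1$, $w(1)=0$ and $t(u)-\operatorname{Re}w(u)=2u-1$. By (A.5),

$$2c(0,u)=\sqrt{(1+t)^2-|w|^2},\qquad2c(u,1)=\sqrt{(1-t)^2-|w|^2}.$$

Lemma 2(i) now gives $|w(u)|\le R(t(u))$ for all $u$, with strict inequality at $u_0$.

Write $h=\cot(\vartheta/2)$. The angle $\vartheta$ increases on $[0,u_0]$ and decreases on $[u_0,1]$. Let $U_1$ and $U_2$ be its inverses on these two pieces, each extended continuously by constants to $[0,2\pi]$. They are Lipschitz, with

$$U_1(0)=0,\qquad U_2(0)=1,\qquad U_1(2\pi)=U_2(2\pi)=u_0.$$

Define

$$\zeta_j(s)=w(U_j(s))e^{-is},\qquad E_j(s)=t(U_j(s))-\operatorname{Re}\zeta_j(s).$$

Since $dw=e^{i\vartheta}dt$, we have $\zeta_j'=(t\circ U_j)'-i\zeta_j$ almost everywhere. It follows that

$$E_j'=-\operatorname{Im}\zeta_j,\qquad E_j''=\operatorname{Re}\zeta_j.$$

The right sides are continuous, so $E_j\in C^2$. Also $E_j+E_j''=t\circ U_j$ and $E_j'^2+E_j''^2=|w\circ U_j|^2$. Thus $f_1=E_1$ and $f_2=-E_2$ satisfy the hypotheses of Lemma 3.

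With $y=\operatorname{Im}w(u_0)$, the pairs $(f_j(2\pi),-f_j'(2\pi))$ are $(g,y)$ and $(-g,-y)$. This proves (i).

The average $(f_1+f_2)/2$ is admissible and starts at $-1$. It vanishes at $2\pi$ together with its first two derivatives. Since $R(0)>0$, Lemma 3 gives (ii).

Finally, (iii) holds because $\arccos(-f_1)$ is $b$-Lipschitz. ∎

**Lemma 5.** *Let $g\in[0,1)$, and suppose that $(g,y)$ and $(-g,-y)$ are $b$-attainable. Then there are $h_\varepsilon\in\mathcal V_g$ with $\liminf_{\varepsilon\to0}\rho(h_\varepsilon)\ge1-b^2$. If $g=y=0$, each $h_\varepsilon$ also belongs to $\mathcal V_{g'}$ for all sufficiently small $g'>0$.*

**Proof.** Let $(t_1,\beta_1)$ and $(t_2,\beta_2)$ be the quantities of N4 for the two points. By Lemma 2(iii), $t_1\le a^2g\le-t_2$. On $[-1,t_j]$, put

$$\vartheta_j(t)=\theta(t)+\beta_j-\Theta(t_j),\qquad w_j(t)=\int_{-1}^te^{i\vartheta_j}.$$

The function $\vartheta_j$ is nondecreasing. It is nonnegative by attainability, and it is at most $\beta_j+\chi(t_j)\le2\pi$. By Lemma 2(iv), $|w_j|=R$ and

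$$w_1(t_1)=t_1-g+iy,\qquad w_2(t_2)=t_2+g-iy.$$

Join the two pieces by setting

$$\vartheta(t)=\begin{cases}\vartheta_1(t),&-1\le t\le t_1,\\2\pi,&t_1<t\le-t_2,\\\vartheta_2(-t),&-t_2<t\le1,\end{cases}\qquad w(t)=\int_{-1}^te^{i\vartheta}.$$

On the middle interval, $w(t)=t-g+iy$. In particular $w(-t_2)=-w_2(t_2)$, and hence $w(t)=-w_2(-t)$ on the last interval. Thus $w(1)=0$, and $|w|=R$ on the two outer intervals. Convexity of $q_{g,y}$ gives $|w|\le R$ on the middle one.

For $0<\varepsilon<\pi$, put $\vartheta_\varepsilon=\varepsilon+(1-\varepsilon/\pi)\vartheta$, which lies in $[\varepsilon,2\pi-\varepsilon]$. Define

$$u(t)=\int_{-1}^t\kappa_\varepsilon\sin^2(\vartheta_\varepsilon/2),\qquad h_\varepsilon(u(t))=\cot(\vartheta_\varepsilon(t)/2).$$

Here $\kappa_\varepsilon$ takes one constant value on $[-1,t_1]$ and another on $(t_1,1]$, chosen so that $u(t_1)=u_0$ and $u(1)=1$. Then $h_\varepsilon\in\mathcal V_g$.

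The integral $\int_{-1}^t\sin^2(\vartheta/2)=\{1+t-\operatorname{Re}w(t)\}/2$ equals $u_0$ at $t=t_1$ and $1$ at $t=1$. Hence $\kappa_\varepsilon\to1$. Moreover,

$$(1+h_\varepsilon^2)\,du=\kappa_\varepsilon\,dt,\qquad(h_\varepsilon+i)^2du=\kappa_\varepsilon e^{i\vartheta_\varepsilon}dt.$$

By (A.5), we get $\sigma\to1$ and, uniformly in $t$,

$$2c(0,u(t))+2c(u(t),1)\to\sqrt{(1+t)^2-|w(t)|^2}+\sqrt{(1-t)^2-|w(t)|^2}.$$

The limit is at least $2a$ by Lemma 2(i), which proves the first claim.

If $g=y=0$, then $t_1=t_2<0$, so the middle interval has positive length. Thus $h_\varepsilon$ equals its minimum on an interval immediately to the right of $1/2$. This proves the second claim. ∎

**Proof of Theorem 1.** (i) Put $x=b/a$, so that $1/b=\sqrt{1+x^2}/x$. For $0<x<1$,

$$\frac{dT}{dx}=\arccos(x)\,\frac{d(1/b)}{dx}+\frac{x^2-1}{x\sqrt{1-x^4}}<0.$$

Thus $T$ decreases strictly from $\infty$ to $0$, and the root is unique. Substitution gives $T(0.27630)>\pi>T(0.27631)$.

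For the point $(0,0)$ and $b\le1/\sqrt2$, we have $t_1=-ab$, $\beta=\pi$ and $R'(t_1)=b^2/a^2$. Hence $\Theta(t_1)=T(b)$. In this range, therefore, $(0,0)$ is $b$-attainable exactly when $b\ge b_*$.

If $\rho(F)>1-b_*^2$, then $\rho(F)>1-b^2$ for some $b<b_*$, contradicting Lemma 4(ii). Conversely, apply Lemma 5 with $b=b_*$ and $g=y=0$. By Lemma 1, $\liminf_{g\downarrow0}\lambda(g)\ge\rho(h_\varepsilon)$ for each $\varepsilon$. Letting $\varepsilon\to0$ completes the proof of (i).

(ii) At $u=1/2$, the numerator of $\rho^{\rm eq}$ is the average of the two within-class variances. Hence $\rho^{\rm eq}\le1$.

Now let $h$ be the indicator of $(0,\eta)\cup(1-\eta,1)$, where $0<\eta<1-u_0$. Then $h\in\mathcal V_g$ and $\sigma^2=2\eta(1-2\eta)$. For $\eta\le u\le1-\eta$,

$$c(0,u)^2+c(u,1)^2=\eta(u-\eta)+\eta(1-u-\eta)=\sigma^2/2.$$

For $u<\eta$, we have $c(u,1)^2=(2\eta-u)(1-2\eta)\ge\sigma^2/2$, and the case $u>1-\eta$ is symmetric. So $\rho^{\rm eq}(h)=1$, and Lemma 1 finishes the proof. ∎

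**Proof of Theorem 2.** Lemmas 1, 4(i) and 5 give (4.1). Lemma 4(iii) gives (4.2), since $\arccos(-g)=\pi/2+\arcsin g$.

Now let $g\ge2/3$. Put $\eta=\arccos g$, $b=(\pi-\eta)/(2\pi)$ and $y=-b\sin\eta$. It suffices to show that both points in (4.1) are attainable.

For $(g,y)$, we have $t_1=a^2g$, $\theta(t_1)=2\pi$ and $\beta=2\pi-\chi(t_1)=\Theta(t_1)$. This point is therefore attainable.

For $(-g,-y)$, we have $t_1=-a^2g$, $\theta(t_1)=\eta/b$ and $\beta=\chi(t_1)=\arctan(b^{-1}\tan\eta)$. This point is attainable if $\beta\ge\gamma:=\eta/(2b)$. Since $g\ge2/3$, we have $\gamma=\pi\eta/(\pi-\eta)<1.15$. Convexity of the tangent and $\tan1.15<2.3$ give

$$\tan\gamma\le2\gamma=\eta/b\le b^{-1}\tan\eta=\tan\beta.$$

Hence $\beta\ge\gamma$. ∎

**Proof of Theorem 3.** For a distribution $\tilde F$ near $F$, put $D=F-\tilde F$. Expanding the ratio in (1.1) gives

$$G(\tilde F)-G(F)=\int\psi\,d(\tilde F-F)+O\Big\{\int D^2+\Big(\int D\Big)^2+\Big(\int(1-F)D\Big)^2\Big\}, \tag{A.6}$$

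where the integrals in the remainder are with respect to Lebesgue measure.

(i) We may assume that the local cost is finite. Suppose that $\limsup\omega^2E_{F_{\omega,r}}(\nu)\le m_0$ for every $r$. Fix $0<d<\sigma\sqrt{\rho(F)}$ and put $I_0=4z_{\alpha/2}^2d^2$. It suffices to show that $m_0\ge I_0$.

*Step 1: one perturbation for each position of the cutoff.* Divide the income axis into $n$ intervals, called cells, each of probability $1/n$. For cell $j$, choose a bounded function $s_j$ that vanishes on the cell and satisfies

$$\int_As_j\,dF=0,\qquad\int_As_j^2\,dF\le F(A),$$

both when $A$ is the set of incomes below the cell and when it is the set above. The supremum of $d_j:=\int s_j\psi\,dF$ over such functions is $c(0,(j-1)/n)+c(j/n,1)$. By uniform continuity of $c$, we can fix $n$ and $s_1,\dots,s_n$ so that every $d_j\ge d$.

For $\eta\in\mathbb R^n$, let $E_\eta$ denote expectation under $F_{\omega,r}$ with $r=\sum_l\eta_ls_l$. Let $B_j$ be the event that the cutoff lies in cell $j$. A procedure that never names a cutoff is regarded as naming one when it stops.

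The function $\Psi(x)=2\Phi(\sqrt x/(2d))-1$ is increasing and concave, and $\Psi(I_0)=1-\alpha$. Put $\kappa=\Psi'(I_0)$ and $K=I_0+\alpha/\kappa$, and fix $\tau>0$. Then, for all $x\ge0$,

$$\Psi(x+\tau^{-2})\le L(x):=1-\alpha+\kappa\{\min(x,K)+\tau^{-2}-I_0\}. \tag{A.7}$$

Define the uniformly bounded quantities

$$\Delta_j(\eta,\omega)=E_\eta\big[\{\mathbf 1(\text{coverage})-L(\omega^2\nu)\}\mathbf 1_{B_j}\big],$$

setting them to zero when $\omega\|r\|_\infty>1/2$. Let $\Pi$ be the $N(0,\tau^2)$ law.

*Step 2: a one-dimensional Bayes bound.* Fix $j$ and all $\eta_l$ with $l\ne j$, and write $\zeta=\eta_j$. We claim that

$$\limsup_{\omega\to0}\int\Delta_j(\eta,\omega)\,\Pi(d\zeta)\le0. \tag{A.8}$$

Outside $B_j$, halt the experiment when the cutoff is named, before the shares are disclosed. This leaves $\Delta_j$ unchanged. On $B_j$, the shares do not depend on $\zeta$. The likelihood ratio against $\zeta=0$ is therefore

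$$\prod_{i\le\nu}(1+\zeta\omega S_i),\qquad S_i=\frac{s_j(X_i)}{1+\omega\sum_{l\ne j}\eta_ls_l(X_i)},$$

where $X_i$ is the $i$th observed income and $\nu$ now refers to the halted experiment.

Under each fixed $\zeta$, the $S_i$ are bounded. Whichever group is sampled, their conditional means are $O(\omega)$ and their conditional second moments are at most $1+O(\omega)$. Put

$$Z=\omega\sum_{i\le\nu}S_i,\qquad I=\omega^2\sum_{i\le\nu}S_i^2,\qquad M=\omega^2\nu.$$

Since $E_\eta M=O(1)$, orthogonality of martingale increments shows that $(Z,I,M)$ is tight and that $I\le M+o_P(1)$. The log-likelihood ratio is

$$\zeta Z-\zeta^2I/2+o_P(1).$$

It is tight under $\zeta$, so the law under $\zeta$ is contiguous to the law under $0$.

On $B_j$, let $Y$ be $\omega^{-1}$ times the difference between the midpoint of the interval and the Gini index at $\zeta=0$. Put $Y=0$ elsewhere. By (A.6), coverage on $B_j$ implies $|Y-\zeta d_j|\le1/2+O(\omega)$.

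Choose a sequence of values of $\omega$ that attains the upper limit in (A.8). Pass to a subsequence along which $V=(Z,I,M,Y,\mathbf 1_{B_j})$ converges in law under $\zeta=0$, allowing $Y=\pm\infty$.

Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) states the following. If a statistic and the likelihood ratio of a contiguous alternative converge jointly under the null, then under the alternative the statistic converges to its null limit law reweighted by the limiting ratio. Thus, under every $\zeta$, the limit law of $V$ has density $\exp(\zeta Z-\zeta^2I/2)$ relative to the limit law under $0$.

By the portmanteau theorem and Fatou's lemma, the left side of (A.8) is at most

$$E\big[\{\mathbf 1(|Y-\zeta d_j|\le1/2)-L(M)\}\mathbf 1_{B_j}\big],$$

computed in the limit experiment with $\zeta\sim\Pi$. Given $V$, the variable $\zeta$ is normal with variance $(I+\tau^{-2})^{-1}$. Since $d_j\ge d$ and $I\le M$, any interval of length $1/d_j$ has conditional probability at most $\Psi(M+\tau^{-2})$. Now (A.7) proves (A.8).

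*Step 3: averaging.* Integrate (A.8) over the remaining coordinates and sum over $j$. By Fatou's lemma,

$$\limsup_{\omega\to0}\int\sum_j\Delta_j\,d\Pi^{\otimes n}\le0.$$

On the other hand, local consistency and the cost bound give, for each $\eta$,

$$\liminf_{\omega\to0}\sum_j\Delta_j(\eta,\omega)\ge-\kappa(m_0+\tau^{-2}-I_0).$$

Another use of Fatou's lemma yields $m_0+\tau^{-2}\ge I_0$. Letting $\tau\to\infty$ proves (i).

(ii) Since $m\omega^2\to0$, the laws of the pilot under $F_{\omega,r}$ and under $F$ differ by $o(1)$ in total variation. The law of large numbers and the Glivenko–Cantelli theorem give $\sup_{x>0}|\hat\psi(x)-\psi(x)|/x\to0$ in probability. They also give uniform convergence of the empirical integrals of $1$, $\psi$ and $\psi^2$ over half-lines. Hence $\hat c_j\to c_j$ in probability, uniformly in the cutoff.

It follows that the rank of the selected cutoff approaches the set of minimizers of $c(0,u)+c(u,1)$, and that $N/C_0\to\rho(F)$ in probability. Because $\rho(F)<1$, this set is a compact subset of $(0,1)$. With probability tending to one, both shares and both $c_j$ are therefore bounded away from zero.

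Condition on the pilot, and apply (A.6) at $F_{\omega,r}$ with $\tilde F=\hat F$. The linear term has variance

$$\{1+o_P(1)\}\sum_jc_j^2/n_j=\{1+o_P(1)\}\,\omega^2/(4z_{\alpha/2}^2).$$

Lindeberg's condition holds, because both sub-stratum laws are bounded by a constant multiple of $F$ and the influence functions grow at most linearly. Each of the three terms in the remainder has conditional expectation $O(1/\min_jn_j)=O(\omega^2)$. Hence the coverage tends to $1-\alpha$.

Finally, let $\hat\mu$ and $\hat m_2$ be the first two moments of the pilot. Since $|\hat\psi(x)|\le2x/\hat\mu$,

$$(\hat c_1+\hat c_2)^2\le4\hat m_2/\hat\mu^2\le16\hat m_2/\mu^2+4m\,\mathbf 1(\hat\mu<\mu/2).$$

The averages $\hat m_2$ are uniformly integrable. Hoeffding's inequality, applied to truncated incomes, shows that $P(\hat\mu<\mu/2)$ is exponentially small in $m$. Thus $N/C_0$ is uniformly integrable, and it converges in $L^1$. ∎

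**Remark (mean income).** For the mean, $h=Q$ is monotone, and we may reverse the ranks to make it decreasing. If $\rho(h)>1-b^2$, the construction in Lemma 4 with $u_0=1$ gives an admissible function running from $-1$ to $1$. By (A.2), this forces $b\ge1/2$, so $\rho(h)\le3/4$.

Conversely, take $b=1/2$ and $\vartheta=\theta$. Apply the approximation in Lemma 5 with a single constant $\kappa_\varepsilon$. By Lemma 2(iv), it gives bounded monotone functions with $\rho\to3/4$. Reversing the ranks and adding a constant and a small linear term turns these into quantile functions of members of $\mathcal F$. The sharp guarantee for the mean is therefore 25%.
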